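\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cF{{\cal F}}
\def\cX{{\cal X}}
\def\bth{{\bar\theta}}

\title{Sequential Convex Programming Methods with Underestimated Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient method tolerates a Lipschitz constant that is too small by any factor less than two. We ask how much of this tolerance survives in sequential convex programming (SCP), where the constants are also responsible for feasibility. Suppose that the constants used lie between $\theta$ and $\kappa$ times the true ones, and that the linearized functions are weakly convex with relative modulus $\mu$. We show that SCP, with no line search or merit function, is guaranteed to be well defined on a natural set of starting points if and only if $4(1-\theta)(1+\kappa+\mu)\le1$. Its iterates may be infeasible, but a moving average of them is always feasible, and accumulation points are KKT points under the usual constraint qualification. For fixed constants the threshold is $\sqrt3/2$ for convex functions and $\sqrt2-1/2$ for general smooth ones. We then propose a feasible variant that tightens the right-hand sides of the subproblem. It needs no weak convexity and works for every $\theta>1/2$, which is best possible.
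\end{abstract}

\section{Introduction}

This paper is concerned with the structured nonlinear program
\begin{equation}\label{P}
\begin{array}{ll}
\min & c_0(x):=g_0(x)+q_0(x)-v_0(x)\\
\mbox{s.t.} & c_i(x):=g_i(x)+q_i(x)-v_i(x)\le0,\quad i=1,\ldots,m,\\
& x\in\cX.
\end{array}
\end{equation}
Here $\cX\subseteq\R^n$ is closed and convex, and the feasible region $\cF$ is nonempty. Our standing assumption is the following.

\begin{assumption}\label{A1}
For $i=0,\ldots,m$, the functions $q_i,v_i:\R^n\to\R$ are convex, and $\nabla g_i$ is Lipschitz continuous on $\R^n$ with constant $L_i>0$.
\end{assumption}

The sequential convex programming (SCP) method of Lu \cite{Lu} picks $s_i\in\partial v_i(x)$ at the current point $x$ and forms the convex models
\[
G_i(y;x,l)=g_i(x)-v_i(x)+(\nabla g_i(x)-s_i)^T(y-x)+\frac l2\|y-x\|^2+q_i(y).
\]
It then moves to the solution of
\begin{equation}\label{sub}
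\min_{y\in\cX}\{G_0(y;x,l_0):\ G_i(y;x,l_i)\le0,\ i=1,\ldots,m\}
\end{equation}
with $l_i=L_i$. For smooth problems this is the moving balls method of Auslender et al.\ \cite{AST}.

Methods of this type have been studied at length. Bolte and Pauwels \cite{BP} and Yu et al.\ \cite{YPL} proved convergence of the whole sequence, and Bolte et al.\ \cite{BCP} obtained an $O(1/k)$ rate for convex problems. Inexact versions were analyzed by Boob et al.\ \cite{BDL}, Liu et al.\ \cite{LPB} and, most recently, Xu et al.\ \cite{XLP}. These works either take $l_i\ge L_i$ or increase $l_i$ until the trial point passes a test that ensures feasibility. Fukushima et al.\ \cite{FLT} and Solodov \cite{Sol} allow quadratic models that are not majorants, but they modify the subproblem to keep it consistent and perform a line search on a penalty function. For full steps with such models, the theory we are aware of is local (see \cite{MBD}).

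When $m=0$, it is classical that any $l_0>L_0/2$ will do. This suggests a question: \emph{how far can the constants of the constraints be lowered?} The question is implicit in \cite{Lu}. The proof of Theorem 3.9 there treats the constraints like the objective and asserts that $l_i\ge L_i/2$ makes the trial point feasible. That assertion is incorrect (Remark \ref{err}), and \cite[Lemma 2.4]{YPL} uses $l_i\ge L_i$ instead. It is not clear, however, that the resulting infeasibility does any harm, or that it cannot be cured without raising $l_i$.

We address both points for constants $l_i\in[\theta L_i,\kappa L_i]$.
\begin{itemize}
\item If $g_i-v_i$ is $\mu L_i$-weakly convex, the unmodified method remains well defined and keeps its convergence guarantee whenever
\begin{equation}\label{cond}
4(1-\theta)(1+\kappa+\mu)\le1.
\end{equation}
This holds from every point of a set $\cD\supseteq\cF$, consisting of the points at which the first subproblem is guaranteed to be consistent. On $\cD$, condition \eqref{cond} is also necessary. For starting points in $\cF$ we prove a slightly weaker necessary condition and do not determine the exact constant. The same analysis gives a sharp tolerance for infeasible inexact solutions of \eqref{sub}.
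\item Under Assumption \ref{A1} alone, no $\theta<1$ is admissible for the unmodified method. It may meet an empty subproblem, or it may cycle.
\item If the right-hand sides in \eqref{sub} are tightened, the whole range $\theta>1/2$ is recovered under Assumption \ref{A1} alone, with feasible iterates. Each step solves fewer than $8+3\log_2(1/(2\theta-1))$ subproblems, whatever the data.
\end{itemize}

Subsection \ref{nota} fixes the notation. Section \ref{plain} treats the unmodified method, and Section \ref{variant} the feasible variant. Section \ref{rates} gives convergence rates for both.

\subsection{Notation}\label{nota}

We write $r^+=\max(r,0)$, and ${\cal T}_\cX(x)$ and ${\cal N}_\cX(x)$ for the tangent and normal cones. Along a sequence of iterates, $d^k=x^{k+1}-x^k$ and $G_i^k=G_i(\cdot\,;x^k,l_i^k)$. The model $G_i(\cdot\,;x,l)$ is strongly convex with modulus $l$ and equals $c_i(x)$ at $x$. By Assumption \ref{A1},
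\begin{equation}\label{upper}
c_i(y)\le G_i(y;x,l)+\frac{L_i-l}2\|y-x\|^2.
\end{equation}
As in \cite{Lu}, $x\in\cF$ is a \emph{KKT point} if there are $\lambda_1,\ldots,\lambda_m\ge0$ with $\lambda_ic_i(x)=0$ such that, with $\lambda_0=1$,
\[
0\in\sum_{i=0}^m\lambda_i[\nabla g_i(x)+\partial q_i(x)-\partial v_i(x)]+{\cal N}_\cX(x).
\]
The \emph{generalized MFCQ} holds at $x\in\cF$ if some $d\in{\cal T}_\cX(x)$ satisfies $\nabla g_i(x)^Td+q_i'(x;d)-\min_{s\in\partial v_i(x)}s^Td<0$ for every active constraint $i$. By \cite[Proposition 3.7]{Lu}, it implies Slater's condition for \eqref{sub}: for any choice of $s_i$ and $l_i\ge0$, some $\bar y\in\cX$ has $G_i(\bar y;x,l_i)<0$ for all $i\ge1$.

\section{An SCP method with underestimated constants}\label{plain}

In this section we run the SCP method with constants that may be too small, and with no safeguard of any kind.

\medskip
\noindent{\bf SCP method with underestimated constants:}\\[3pt]
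Fix $0<\theta\le1$, $\kappa\ge\theta$ and $x^0\in\cX$. For $k=0,1,\ldots$:
\begin{itemize}
\item[1)] Pick $s_i^k\in\partial v_i(x^k)$ and $l_i^k\in[\theta L_i,\kappa L_i]$ for $i=0,\ldots,m$.
\item[2)] Let $x^{k+1}=\arg\min_{y\in\cX}\{G_0^k(y):\ G_i^k(y)\le0,\ i=1,\ldots,m\}$.
\end{itemize}
\noindent{\bf end}
\medskip

Since $x^k$ may be infeasible, the constraint set in step 2) may be empty. To rule this out we need a lower bound on curvature.

\begin{assumption}\label{A2}
There is $\mu\ge0$ such that $\phi_i+\frac{\mu L_i}2\|\cdot\|^2$ is convex on $\R^n$ for $i=0,\ldots,m$, where $\phi_i:=g_i-v_i$.
\end{assumption}

If all $v_i$ vanish, this holds with $\mu=1$, and with $\mu=0$ if the $g_i$ are also convex. It holds for some $\mu$ whenever the $v_i$ have Lipschitz gradients. The $q_i$ are not restricted. Under Assumption \ref{A2}, the convex functions $\phi_i+\frac{\mu L_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-\phi_i$ have a smooth sum, so $\phi_i$ is differentiable. Define
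\begin{gather*}
b=\kappa+\mu,\qquad t=\frac1{1+2b},\qquad \bth=1-\frac1{4(1+b)},\\
P_i(z,x)=c_i(z)+\frac{bL_i}2\|z-x\|^2,\\
\cD=\{x\in\cX:\ \mbox{some $z\in\cX$ has } P_i(z,x)\le0,\ i=1,\ldots,m\}.
\end{gather*}
Condition \eqref{cond} says that $\theta\ge\bth$. Assumption \ref{A2} gives
\begin{equation}\label{lower}
G_i(z;x,l)\le P_i(z,x)\qquad\mbox{for all } l\le\kappa L_i.
\end{equation}

\begin{remark}
Clearly $\cF\subseteq\cD$, and by \eqref{lower} the subproblem is consistent at each $x\in\cD$. Equality holds in \eqref{lower} for $l=\kappa L_i$ and the splitting $g_i=0$, $v_i=\frac{\mu L_i}2\|\cdot\|^2$, $q_i=c_i+v_i$. Hence $\cD$ is exactly the set of points of $\cX$ at which the subproblem is consistent for all admissible constants and all admissible splittings of the $c_i$.
\end{remark}

The analysis rests on two lemmas. The first shows that averaging creates enough slack to pay for the error in the model. Its proof combines interpolation inequalities, in the manner of performance estimation \cite{THG}.

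\begin{lemma}\label{key}
Let Assumption \ref{A2} hold and $\kappa\ge\bth$. Then, for all $i$ and all $x,y,z\in\R^n$,
\begin{equation}\label{keyineq}
P_i\big(tz+(1-t)y,\,y\big)\ \le\ t\,P_i(z,x)+(1-t)\,G_i(y;x,\bth L_i).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$ and put $w=tz+(1-t)y$. By convexity of $q$, we may assume $q=0$. The inequality is unaffected by a translation, by adding an affine function to $\phi$, and by multiplying $\phi$ and $L$ by the same positive number. We may therefore assume that $x=0$, $\phi(0)=0$, $\nabla\phi(0)=0$ and $L=2t(1+t)$. Then
\[
bL=1-t^2,\qquad \bth L=t(2+t),\qquad \nu:=(b-\bth)L=1-2t-2t^2.
\]
We have $L+\nu=1$, and $\nu\ge\mu L$ because $\kappa\ge\bth$. Hence $\psi:=\phi+\frac\nu2\|\cdot\|^2$ and $\frac12\|\cdot\|^2-\psi$ are both convex. By \cite[Theorem 2.1.5]{Nes}, such a function satisfies
\[
\psi(u')\ge\psi(u)+\nabla\psi(u)^T(u'-u)+\tfrac12\|\nabla\psi(u')-\nabla\psi(u)\|^2\qquad\forall u,u'.
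\]
With $A=\nabla\psi(w)$ and $B=\nabla\psi(z)$, this gives
\begin{align*}
0&\ge\psi(w)-A^Tw+\tfrac12\|A\|^2,\\
\psi(z)&\ge\psi(w)+A^T(z-w)+\tfrac12\|A-B\|^2,\\
\psi(z)&\ge\tfrac12\|B\|^2.
\end{align*}
Add these with weights $1-t^2$, $t^2$ and $t(1-t)$. Since $w-t^2z=(1-t)(tz+y)$ and $t\|A-B\|^2+(1-t)\|B\|^2\ge t(1-t)\|A\|^2$, we obtain
\[
\psi(w)-t\psi(z)\le(1-t)A^T(tz+y)-\frac{1-t^3}2\|A\|^2\le\frac{1-t}{2N}\|tz+y\|^2,
\]
where $N=1+t+t^2$. It follows that the right side of \eqref{keyineq} minus the left side is at least $Q/2$, where
\begin{align*}
Q={}&t^2(2+t)\|z\|^2+t(1-t)(2+t)\|y\|^2-t^2(1-t^2)\|z-y\|^2\\
&+\nu\|w\|^2-\frac{1-t}N\|tz+y\|^2.
\end{align*}
The coefficients of $\|z\|^2$, $2z^Ty$ and $\|y\|^2$ in $NQ/(1-t)$ are, respectively,
\begin{align*}
t^2[N(2+t)-1]&=t^2(1+t)^3,\\
t[N(1-t-t^2)-1]&=-t^3(1+t)^2,\\
N(1-t+t^3)-1&=t^4(1+t).
\end{align*}
Therefore $Q=N^{-1}t^2(1-t^2)\|(1+t)z-ty\|^2\ge0$.
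\end{proof}

The second lemma is the limiting argument of \cite[Theorem 3.5]{Lu}, stated so as to cover all the methods below. It does not use Assumption \ref{A2}.

\begin{lemma}\label{limit}
Let $x^k\in\cX$ and $0<l_i^k\le\kappa L_i$, and let $d^k\to0$, $\eta_k\to0$ and $\delta_k\to0$. Suppose that $G_0^k(x^{k+1})\le G_0^k(y)+\delta_k$ for every $y\in\cX$ with $G_i^k(y)+l_i^k\eta_k/2\le0$, $i=1,\ldots,m$. Then every feasible accumulation point $x^*$ of $\{x^k\}$ at which the generalized MFCQ holds is a KKT point.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $x^k\to x^*$ and all $s_i^k$ and $l_i^k$ converge. The functions $G_i^k$ then converge, uniformly on bounded sets, to models $G_i^*$ at $x^*$. Any $y\in\cX$ with $G_i^*(y)<0$ for all $i\ge1$ eventually satisfies the constraints in the statement, so $G_0^*(x^*)\le G_0^*(y)$. By Slater's condition, such points are dense in $\{y\in\cX:G_i^*(y)\le0,\ i\ge1\}$. Thus $x^*$ minimizes $G_0^*$ on this set. Slater's condition also provides multipliers for this convex problem, and they show that $x^*$ is a KKT point of \eqref{P}.
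\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{main}
Let Assumption \ref{A2} and condition \eqref{cond} hold. Let $x^0\in\cD$, and let $z^0\in\cX$ satisfy $P_i(z^0,x^0)\le0$ for $i\ge1$. (If $x^0\in\cF$, one may take $z^0=x^0$.) Define
\[
z^{k+1}=tz^k+(1-t)x^{k+1},\qquad E_k=P_0(z^k,x^k).
\]
\begin{itemize}
\item[\rm(i)] Every subproblem of the method has a unique solution. Moreover, $x^k\in\cD$ and $z^k\in\cF$ for all $k$.
\item[\rm(ii)] The sequence $\{E_k\}$ is nonincreasing, $E_k\ge\inf_\cF c_0$, and
\[
\sum_{k\ge1}\|d^k\|^2\le\frac{9(E_0-\inf_kE_k)}{L_0},\qquad
c_i(x^{k+1})\le\frac{(1-\theta)L_i}2\|d^k\|^2\quad(i\ge1).
\]
\item[\rm(iii)] Every accumulation point of $\{x^k\}$ is feasible. It is a KKT point if the generalized MFCQ holds there.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\kappa\ge\theta\ge\bth$, Lemma \ref{key} applies. Suppose that $z^k\in\cX$ and $P_i(z^k,x^k)\le0$ for $i\ge1$. By \eqref{lower}, $z^k$ is feasible for the $k$th subproblem, so $x^{k+1}$ exists and is unique. As $G_i(x^{k+1};x^k,\bth L_i)\le G_i^k(x^{k+1})\le0$, Lemma \ref{key} gives $P_i(z^{k+1},x^{k+1})\le0$. The claim follows by induction.

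(ii) Let $e^k=x^{k+1}-z^k$. Strong convexity, optimality of $x^{k+1}$ and \eqref{lower} give
\[
G_0^k(x^{k+1})\le G_0^k(z^k)-\frac{l_0^k}2\|e^k\|^2\le E_k-\frac{\theta L_0}2\|e^k\|^2.
\]
Lemma \ref{key} with $i=0$ now yields
\begin{equation}\label{Edec}
E_{k+1}\le tE_k+(1-t)G_0^k(x^{k+1})\le E_k-\frac{(1-t)\theta L_0}2\|e^k\|^2.
\end{equation}
Also $E_k\ge c_0(z^k)\ge\inf_\cF c_0$. For $k\ge1$ we have $x^k-z^k=te^{k-1}$, and so $d^k=e^k-te^{k-1}$. Hence
\[
\sum_{k\ge1}\|d^k\|^2\le(1+t)^2\sum_{k\ge0}\|e^k\|^2\le\frac{2(1+t)^2}{(1-t)\theta}\cdot\frac{E_0-\inf_kE_k}{L_0}.
\]
Since $b\ge\theta\ge\bth>3/4$, we have $t<2/5$, and the first factor on the right is less than $9$. The bound on $c_i(x^{k+1})$ follows from \eqref{upper}.

(iii) For $\xi^k\in\nabla\phi_0(x^k)+\partial q_0(x^k)$, inequality \eqref{lower} gives
\[
E_k\ge\min_{y\in\R^n}G_0(y;x^k,\kappa L_0)\ge c_0(x^k)-\frac{\|\xi^k\|^2}{2\kappa L_0}.
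\]
The right side is bounded along any convergent subsequence of $\{x^k\}$. So if an accumulation point exists, the monotone sequence $\{E_k\}$ is bounded below. Then $e^k\to0$, whence $d^k\to0$ and $x^k-z^k\to0$. The accumulation point therefore lies in $\cF$, and Lemma \ref{limit} applies with $\eta_k=\delta_k=0$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] For fixed constants $l_i^k=\theta L_i$, that is, $\kappa=\theta$, condition \eqref{cond} reads
\[
\theta\ge\tfrac12\Big(\sqrt{(1+\mu)(3+\mu)}-\mu\Big).
\]
The right side is $\sqrt3/2$ for $\mu=0$ and $\sqrt2-1/2$ for $\mu=1$.
\item[(b)] For $\kappa=1$ the condition reads $\theta\ge1-1/(4\mu+8)$, which is $7/8$ for $\mu=0$ and $11/12$ for $\mu=1$. The Barzilai--Borwein quotients suggested in \cite{Lu} never exceed $L_i$. If they are truncated from below at $\theta L_i$, the line search of \cite{Lu} can thus be omitted.
\item[(c)] Statement (i) uses Assumption \ref{A2} only for $i\ge1$.
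\end{itemize}
\end{remark}

Underestimating a constant amounts to violating the corresponding constraint of the original subproblem. This gives a rule for accepting slightly infeasible solutions, such as those returned by dual solvers.

\begin{corollary}\label{inexact}
Let Assumption \ref{A2} hold, and let $\theta=\kappa=1$, $x^0\in\cD$ and $0\le\epsilon<1/(4\mu+8)$. Denote the optimal value of the $k$th subproblem by $V_k$. In step 2), accept any $x^{k+1}\in\cX$ such that
\[
G_0^k(x^{k+1})\le V_k+\frac{\epsilon L_0}2\|d^k\|^2,\qquad
G_i^k(x^{k+1})\le\frac{\epsilon L_i}2\|d^k\|^2\quad(i\ge1).
\]
Then statements {\rm(i)} and {\rm(iii)} of Theorem \ref{main} remain true.
\end{corollary}

\begin{proof}
Here $1-\bth=1/(4\mu+8)$. So $G_i(x^{k+1};x^k,\bth L_i)\le0$ for $i\ge1$, and the proof of (i) is unchanged. Since $V_k\le G_0^k(z^k)\le E_k$, Lemma \ref{key} gives
\[
E_{k+1}\le E_k-\tfrac12(1-t)(1-\bth-\epsilon)L_0\|d^k\|^2.
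\]
If an accumulation point exists, then $\{E_k\}$ is bounded below as before, and $d^k\to0$. The point is feasible because $c_i(x^{k+1})\le\epsilon L_i\|d^k\|^2/2$. Now apply Lemma \ref{limit}.
\end{proof}

The next theorem shows that the constant in \eqref{cond} cannot be improved.

\begin{theorem}\label{sharp}
Let $\mu\ge0$, $0<\theta<1$ and $\kappa\ge\theta$.
\begin{itemize}
\item[\rm(i)] Suppose that \eqref{cond} fails. Then there is a problem with $n=m=1$ and a linear objective, satisfying Assumptions \ref{A1} and \ref{A2} and the generalized MFCQ throughout $\cF$, on which the second subproblem is inconsistent for some $x^0\in\cD$ and some admissible constants.
\item[\rm(ii)] If $4(1-\theta)(\kappa+\mu)>\theta^2$, the same is true with $x^0\in\cF$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $R=\sqrt{1+1/b}$. Put $w=R$ in case (i) and $w=1$ in case (ii), and set $x^0=-w$. The model of $\frac12(x^2-1)$ at $x^0$ with constant $\theta$ is
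\[
M(x)=\tfrac12(w^2-1)-w(x+w)+\tfrac\theta2(x+w)^2.
\]
Its larger root $y$ exists and exceeds $R$. Indeed, in case (i),
\[
M(R)=\frac{1-4(1-\theta)(1+b)}{2b}<0.
\]
In case (ii), $y=2/\theta-1$ and $y^2-1=4(1-\theta)/\theta^2>1/b$.

Let $\zeta=by/(1+b)$, $\cX=[-y,y]$, $c_0(x)=g_0(x)=-2\kappa yx$, and
\[
c_1(x)=\frac12(x^2-1)-\frac{1+\mu}2\big((x-\zeta)^+\big)^2.
\]
Take $q_1=0$, $v_1=\frac12(\mu-1)^+((x-\zeta)^+)^2$ and $g_1=c_1+v_1$. Both assumptions hold with $L_0=L_1=1$. Since $\zeta=b(y-\zeta)$,
\[
c_1'(y)=\zeta-\mu(y-\zeta)=\kappa(y-\zeta)>0.
\]
Thus $xc_1'(x)>0$ on $\cX\setminus\{0\}$. As $c_1(0)<0$, the generalized MFCQ holds throughout $\cF$. In case (i), $P_1(-1/R,x^0)=0$, so $x^0\in\cD$. In case (ii), $x^0\in\cF$.

Choose $l_1^0=\theta$ and $l_1^1=\kappa$. Then $G_1^0=M$ and $G_0^0$ is decreasing on $\cX$, so $x^1=y$. By the formula for $c_1'(y)$, the function $G_1^1$ attains its minimum over $\R$ at $\zeta$. Because $c_1''=-\mu$ on $(\zeta,y)$, this minimum equals
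\[
c_1(\zeta)+\frac b2(y-\zeta)^2=\frac12\Big(\frac{y^2}{R^2}-1\Big)>0.\qedhere
\]
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] With $\theta=1-\epsilon$ and $\kappa=1$, the same example shows that Corollary \ref{inexact} fails for $\epsilon>1/(4\mu+8)$.
\item[(b)] For fixed constants and starting points restricted to $\cF$, the threshold lies in $[4/5,\sqrt3/2]$ when $\mu=0$, and in $[2/\sqrt5,\sqrt2-1/2]\subset[0.894,0.915]$ when $\mu=1$. As $\mu\to\infty$, both bounds give $1-\theta\sim1/(4\mu)$. In particular, no $\theta<1$ works under Assumption \ref{A1} alone.
\end{itemize}
\end{remark}

Assumption \ref{A2} is needed for the objective as well, even when all subproblems are consistent.

\begin{proposition}\label{cycle}
For each $\theta\in(0,1)$ there is a problem in $\R^2$ with a concave piecewise linear objective and the single constraint $g_1(x)=\frac12(\|x\|^2-1)\le0$, on which the method with $l_i^k=\theta L_i$ and $x^0=0$ has period three and visits an infeasible point.
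\end{proposition}

\begin{proof}
Take $L_0=L_1=1$. The model constraint at $x$ defines the disc
\[
\cC(x)=\{y:\ \|y\|^2-(1-\theta)\|y-x\|^2\le1\},
\]
which contains the unit disc. The point $x^1=(\theta^{-1/2},0)$ is infeasible, and it lies in $\cC(x^0)$ but not in $\cC(x^1)$. Let $x^2$ be the point where the segment from $(0,1/2)$ to $x^1$ leaves $\cC(x^1)$. With indices taken modulo $3$, we have $x^{k+1}\in\cC(x^k)$ for all $k$.

Let $\cX$ be the triangle with vertices $x^0,x^1,x^2$ and barycentric coordinates $\beta_0,\beta_1,\beta_2$. For $K,K'>0$ put
\[
h_k=K(\beta_2-\beta_1)+\beta_{k+1}+K'\beta_{k+2},\qquad c_0=-v_0=\min_kh_k.
\]
Only $h_k$ is active at $x^k$, so $G_0^k=h_k+\frac\theta2\|\cdot-x^k\|^2$.

A feasible direction of the $k$th subproblem at $x^{k+1}$ has the form $\alpha(x^k-x^{k+1})+\gamma(x^{k+2}-x^{k+1})$ with $\alpha,\gamma\ge0$. The derivative of $G_0^k$ along it is $\alpha A_k+\gamma(K'+B_k)$, where $A_k$ and $B_k$ do not depend on $K'$. For $k=0,2$ we have $A_k=K-1-\theta\|d^k\|^2$, and we fix $K$ so that both are positive. For $k=1$, the direction $x^1-x^2$ leaves $\cC(x^1)$ transversally at $x^2$, so feasible directions satisfy $\alpha\le C\gamma$ for a constant $C$. For large $K'$ all these derivatives are therefore nonnegative, and $x^{k+1}$ solves the $k$th subproblem.
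\end{proof}

\section{A feasible variant of the SCP method}\label{variant}

In this section only Assumption \ref{A1} is in force. When a trial point is infeasible, the variant in \cite{Lu} raises the constants $l_i$. We keep them and lower the right-hand sides instead. Shifted right-hand sides appear in the feasible SQP method of Panier and Tits \cite{PT} and, with majorizing models, in \cite{BDL}. What has to be shown here is that some shift gives consistency, feasibility and descent together at every feasible point, and that it can be found quickly.

For fixed $x$, $s_i$ and $l_i>0$, write $G_i=G_i(\cdot\,;x,l_i)$. For $\eta\in\R$ define
\[
\cC_\eta=\Big\{y\in\cX:\ G_i(y)+\frac{l_i}2\eta\le0,\ i=1,\ldots,m\Big\}.
\]
If $\cC_\eta\ne\emptyset$, let $y(\eta)$ be the minimizer of $G_0$ on $\cC_\eta$, and let $\rho(\eta)=\|y(\eta)-x\|$. We call $\eta>0$
\begin{itemize}
\item \emph{too large} if $\cC_\eta=\emptyset$ or $\rho(\eta)^2\le\eta$;
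\item \emph{too small} if it is not too large and $y(\eta)\notin\cF$;
\item \emph{acceptable} otherwise.
\end{itemize}

\noindent{\bf SCP method with tightened constraints:}\\[3pt]
Fix $1/2<\theta<1$, $\kappa\ge\theta$ and $x^0\in\cF$. For $k=0,1,\ldots$:
\begin{itemize}
\item[1)] Pick $s_i^k\in\partial v_i(x^k)$ and $l_i^k\in[\theta L_i,\kappa L_i]$, and use them with $x=x^k$ in the above definitions.
\item[2)] If $y(0)\in\cF$, put $\eta=0$ and go to step 4). Otherwise put $\eta=\rho(0)^2/8$, $\eta_-=0$ and $\eta_+=\infty$.
\item[3)] While $\eta$ is not acceptable:
\begin{itemize}
\item[3a)] set $\eta_-\leftarrow\eta$ if $\eta$ is too small, and $\eta_+\leftarrow\eta$ if it is too large;
\item[3b)] set $\eta\leftarrow4\eta_-$ if $\eta_+=\infty$, and $\eta\leftarrow(\eta_-+\eta_+)/2$ otherwise.
\end{itemize}
\item[4)] Let $\eta_k=\eta$ and $x^{k+1}=y(\eta)$.
\end{itemize}
\noindent{\bf end}
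\medskip

Two lemmas describe the path $y(\eta)$. Neither involves multipliers or a constraint qualification.

\begin{lemma}\label{seg}
Let $\eta\le\eta'$, $\cC_{\eta'}\neq\emptyset$ and $w\in\cC_\eta$. If $\|w-y(\eta')\|^2>\eta'-\eta$, then
\[
G_0(w)\ge G_0(y(\eta'))+\frac{l_0}2\|w-y(\eta')\|^2.
\]
\end{lemma}

\begin{proof}
Put $y=y(\eta')$, $\delta=\|w-y\|^2$ and $y_\alpha=(1-\alpha)y+\alpha w$. For $i\ge1$ and $\alpha\in[0,1]$, strong convexity gives
\begin{equation}\label{segineq}
G_i(y_\alpha)\le-\frac{l_i}2\big[(1-\alpha)\eta'+\alpha\eta+\alpha(1-\alpha)\delta\big].
\end{equation}
For small $\alpha>0$ the bracket exceeds $\eta'$, so $y_\alpha\in\cC_{\eta'}$. Hence
\[
G_0(y)\le G_0(y_\alpha)\le(1-\alpha)G_0(y)+\alpha G_0(w)-\alpha(1-\alpha)l_0\delta/2.
\]
Subtract $G_0(y)$, divide by $\alpha$ and let $\alpha\downarrow0$.
\end{proof}

\begin{lemma}\label{path}
Let $x\in\cF$, $\eta\ge0$, $\cC_\eta\ne\emptyset$ and $\rho=\rho(\eta)$.
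\begin{itemize}
\item[\rm(i)] If $\eta'\ge\eta$ and $\cC_{\eta'}\ne\emptyset$, then $\|y(\eta')-y(\eta)\|^2\le\eta'-\eta$.
\item[\rm(ii)] If $\rho^2>\eta$, then $c_0(y(\eta))\le c_0(x)-(l_0-L_0/2)\rho^2$.
\item[\rm(iii)] If $\rho^2>\eta$, then no $\eta'$ with $\eta<\eta'<\hat\eta:=(\rho^2+\eta)^2/(4\rho^2)$ is too large.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise Lemma \ref{seg} with $w=y(\eta)$ would give $G_0(y(\eta))>G_0(y(\eta'))$. This is impossible, since $\cC_{\eta'}\subseteq\cC_\eta$.

(ii) Lemma \ref{seg}, applied to the levels $0\le\eta$ and the point $w=x\in\cC_0$, gives $G_0(y(\eta))\le c_0(x)-l_0\rho^2/2$. Now use \eqref{upper}.

(iii) Apply \eqref{segineq} to the same levels and point, with $\alpha=(\rho^2-\eta)/(2\rho^2)$. The bracket becomes $(1-\alpha)(\eta+\alpha\rho^2)=\hat\eta$. So $\cC_{\hat\eta}$ is nonempty, and hence so is $\cC_{\eta'}$. By (i),
\[
\rho(\eta')>\rho-\sqrt{\hat\eta-\eta}=\rho-\frac{\rho^2-\eta}{2\rho}=\sqrt{\hat\eta}>\sqrt{\eta'}.\qedhere
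\]
\end{proof}

We first bound the work in one outer iteration.

\begin{theorem}\label{inner}
Each outer iteration ends after solving fewer than
\[
8+3\log_2\frac1{2\theta-1}
\]
subproblems.
\end{theorem}

\begin{proof}
Put $\omega=2\theta-1$, $\gamma=\log_2(1/\omega)$ and $a=1/\theta-1\in(0,1)$. We may assume that $y(0)\notin\cF$, so that $\rho(0)>0$.

Suppose that $\eta$ is too small. By \eqref{upper}, some $i\ge1$ satisfies
\[
0<c_i(y(\eta))\le\frac{l_i}2\big(a\rho(\eta)^2-\eta\big),
\]
and so $\eta<a\rho(\eta)^2$. This has two consequences. First, Lemma \ref{path}(i) gives $\rho(\eta)\le\rho(0)+\sqrt\eta$, whence
\begin{equation}\label{small1}
\sqrt\eta<\frac{\sqrt a}{1-\sqrt a}\,\rho(0)=\frac{\sqrt{\theta(1-\theta)}+1-\theta}{\omega}\,\rho(0)\le\frac{\rho(0)}\omega.
\end{equation}
Second, since $(1+r)^2/(4r)$ decreases on $(0,1)$, the number $\hat\eta$ in Lemma \ref{path}(iii) satisfies
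\begin{equation}\label{small2}
\frac{\hat\eta}\eta>\frac{(1+a)^2}{4a}=\frac1{1-\omega^2}>1+\omega^2.
\end{equation}

While $\eta_+=\infty$, the trial values are $4^j\rho(0)^2/8$, $j=0,1,\ldots$. The first is not too large, by Lemma \ref{path}(iii) at level $0$. By \eqref{small1}, the $j$th can be too small only if $j<\gamma+3/2$. This phase therefore has fewer than $\gamma+7/2$ trials. It ends either with an acceptable value or with $\eta_+=4\eta_->0$.

In the latter case, after $j$ rejected bisection trials we have $\eta_+-\eta_-\le3\cdot2^{-j}\eta_-$. On the other hand, $\eta_-$ is too small and $\eta_+>\eta_-$ is too large. Lemma \ref{path}(iii) and \eqref{small2} then give $\eta_+-\eta_->\omega^2\eta_-$. Thus $j<2\gamma+2$, and the bisection has fewer than $2\gamma+3$ trials. Adding the computation of $y(0)$ completes the count.
\end{proof}

The convergence theorem follows at once.

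\begin{theorem}\label{vmain}
The method with tightened constraints generates $\{x^k\}\subseteq\cF$ with $\eta_k\le\|d^k\|^2$ and
\[
c_0(x^{k+1})\le c_0(x^k)-\big(\theta-\tfrac12\big)L_0\|d^k\|^2.
\]
Every accumulation point at which the generalized MFCQ holds is a KKT point.
\end{theorem}

\begin{proof}
By construction $x^{k+1}\in\cF$, and either $\eta_k<\|d^k\|^2$ or $\eta_k=\|d^k\|=0$. The descent inequality follows from Lemma \ref{path}(ii) in the first case and is trivial in the second. If an accumulation point exists, then $\{c_0(x^k)\}$ is bounded below. Hence $d^k\to0$ and $\eta_k\to0$, and Lemma \ref{limit} applies.
\end{proof}

\begin{remark}\label{err}
\begin{itemize}
\item[(a)] The range $\theta>1/2$ is best possible, even if only a constraint is underestimated. Minimize $-Kx$ over $\R$ subject to $g_1(x)=\frac12(x^2-1)\le0$, and take $x=-1$ and $K\ge2l_0/l_1$. For $\eta\ge0$, a nonempty $\cC_\eta$ is an interval centered at $1/l_1-1$, and $y(\eta)$ is its right endpoint. If $l_1<1/2$, no tightening makes $y(\eta)$ feasible. At $\theta=1/2$, the gradient method already oscillates on $x^2/2$.
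\item[(b)] In this example $y(0)=2/l_1-1$ is infeasible for every $l_1<L_1=1$, so backtracking on $l_1$ has to reach $L_1$. Take $K=2$ and, in the notation of \cite{Lu}, $L_f=0$, $c=1$, $\tau=1.1$ and initial constants equal to $L_{\min}=1/2$. The line search then solves nine subproblems, whereas \cite[Theorem 3.9]{Lu} predicts at most four. Finite termination of that line search is not affected.
\end{itemize}
\end{remark}

\section{Convergence rates}\label{rates}

In this section we treat both methods together, putting $\eta_k=0$ for the first. We begin by extending the convergence of the iterates in the convex case, and the $1/k$ rate of \cite{BCP}, to underestimated constants.

\begin{theorem}\label{convex}
Suppose that all $g_i$ are convex and all $v_i$ vanish. Suppose also that \eqref{P} has a solution, with optimal value $c^*$, and that some point of $\cX$ satisfies all constraints strictly. Let $\{x^k\}$ be generated either as in Theorem \ref{main} or by the method with tightened constraints. Then $\{x^k\}$ converges to a solution. Moreover, $c_0(z^k)-c^*=o(1/k)$ in the first case, and $c_0(x^k)-c^*=o(1/k)$ in the second.
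\end{theorem}

\begin{proof}
In both cases $\sum_k\|d^k\|^2<\infty$. Let $x^*$ be any solution and $\lambda^*$ a multiplier. Put
\[
R_k=\|x^k-x^*\|,\qquad V_k=G_0^k(x^{k+1}),\qquad \Lambda=L_0+\sum_{i\ge1}\lambda_i^*L_i.
\]
By \eqref{upper} and by convexity,
\begin{gather}
c^*\le c_0(x^{k+1})+\sum_{i\ge1}\lambda_i^*c_i(x^{k+1})\le V_k+\frac\Lambda2\|d^k\|^2,\label{cv1}\\
G_i^k(x^*)\le c_i(x^*)+\frac{l_i^k}2R_k^2,\qquad i=0,\ldots,m.\label{cv2}
\end{gather}
If $R_{k+1}^2>R_k^2+\eta_k$, then Lemma \ref{seg} applies with $w=x^*$, $\eta=-R_k^2$ and $\eta'=\eta_k$. With \eqref{cv1} and \eqref{cv2}, it gives $l_0^k(R_{k+1}^2-R_k^2)\le2(c^*-V_k)\le\Lambda\|d^k\|^2$. Otherwise $R_{k+1}^2-R_k^2\le\eta_k\le\|d^k\|^2$. In either event,
\[
\Delta_k:=R_k^2-R_{k+1}^2+\frac{\Lambda}{\theta L_0}\|d^k\|^2\ge0.
\]
Hence $\sum_k\Delta_k<\infty$, and $\{R_k\}$ converges for every solution $x^*$. The strictly feasible point ensures the generalized MFCQ throughout $\cF$. So the bounded sequence $\{x^k\}$ has an accumulation point that is a KKT point, and thus a solution. Taking it as $x^*$, we get $x^k\to x^*$.

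By the generalized MFCQ at $x^*$, there are $\bar y\in\cX$ and $\delta>0$ with $G_i^k(\bar y)+l_i^k\eta_k/2\le-\delta$ for all $i\ge1$ and all large $k$. For such $k$ the subproblem has multipliers $\lambda^k$. They are bounded, since $\delta\sum_{i\ge1}\lambda_i^k\le G_0^k(\bar y)-V_k$. The Lagrangian of the subproblem is minimized over $\cX$ at $x^{k+1}$ and is strongly convex with modulus $\Lambda_k=l_0^k+\sum_{i\ge1}\lambda_i^kl_i^k$. Evaluating it at $x^*$ and using \eqref{cv2}, we find
\[
V_k-c^*\le\frac{\Lambda_k}2(R_k^2-R_{k+1}^2+\eta_k)\le\frac{\Lambda_k}2\Delta_k.
\]
Thus $\sum_k(V_k-c^*)^+<\infty$.

In the first case, \eqref{Edec} now shows that $E_k-c^*$ is summable. In the second, \eqref{upper} shows that $c_0(x^k)-c^*$ is summable. Each of these sequences is nonnegative and nonincreasing, and hence is $o(1/k)$. Finally, $c^*\le c_0(z^k)\le E_k$ in the first case.
\end{proof}

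The last result measures what is gained by the smaller constants. The computation is of a standard type (compare \cite{MBD}); we include it to check that the tightening does not affect the local rate.

\begin{proposition}\label{local}
Let $\cX=\R^n$, $q_i=v_i=0$, $g_i\in C^2$ and $l_i^k=\theta L_i$. Suppose that the iterates of either method converge to a KKT point $x^*$ at which the active gradients are linearly independent and their multipliers $\lambda_i^*$ are positive. Let $T\ne\{0\}$ be the orthogonal complement of the active gradients, and suppose that the Hessian $H$ of the Lagrangian has smallest eigenvalue $\sigma>0$ on $T$. Then, with $\Lambda=L_0+\sum_{i\ge1}\lambda_i^*L_i$,
\[
\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\max\Big\{1-\frac\sigma{\theta\Lambda},\ \frac1\theta-1\Big\}.
\]
\end{proposition}

\begin{proof}
Let $r^k=x^k-x^*$ and $\epsilon_k=\|r^k\|+\|r^{k+1}\|$, and let $\Pi$ be the orthogonal projector onto $T$. For large $k$, the constraints inactive at $x^*$ are inactive in the subproblem at $x^{k+1}$. By linear independence, the multipliers of the subproblems exist and tend to $\lambda^*$. The remaining model constraints therefore hold with equality. Since $\eta_k\le\epsilon_k^2$, this gives $(I-\Pi)r^{k+1}=O(\epsilon_k^2)$.

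The projector $\Pi$ annihilates $\nabla g_0(x^*)$ and the active gradients. Applying it to the stationarity condition of the subproblem gives
\[
\Pi Hr^k+\theta\Lambda\,\Pi(r^{k+1}-r^k)=o(\epsilon_k).
\]
Hence $r^{k+1}=Jr^k+o(\|r^k\|)$, where $J=\Pi(I-H/(\theta\Lambda))$. The nonzero eigenvalues of $J$ have the form $1-\sigma'/(\theta\Lambda)$ with $\sigma\le\sigma'\le\Lambda$. The claim follows on choosing norms in which $\|J\|$ is arbitrarily close to the spectral radius of $J$.
\end{proof}

\begin{remark}
For the original method, $\theta=1$, the factor is $1-\sigma/\Lambda$. The method with tightened constraints admits $\theta=(1+\sigma/\Lambda)/2$ when $\sigma<\Lambda$, and the factor becomes $(\Lambda-\sigma)/(\Lambda+\sigma)$. On ill-conditioned problems this roughly halves the bound on the number of gradient evaluations. We make no such claim for the number of subproblems solved.
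\end{remark}

\end{document}
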